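\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\tb}{\bm{\theta}}
\newcommand{\Tb}{\bm{\Theta}}
\newcommand{\gb}{\bm{g}}
\newcommand{\ub}{\bm{u}}
\newcommand{\db}{\bm{\delta}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Finf}{F^{\mathrm{inf}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for\\ Flexible Vertical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Castiglia, Wang, and
Patterson for Flexible Vertical Federated Learning (Flex-VFL). In this
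algorithm, parties with different speeds and optimizers train separate
blocks of a smooth, non-convex model. Within a round, all gradients
computed by one party are values of a single Lipschitz map. We bound the
largest of them with one triangle inequality, before taking any
expectation. The usual descent argument for stochastic gradient descent
then gives the theorem, with no recursion over local iterations. The proof
allows learning rates more than three times as large and halves the
leading term of the bound. It also relaxes a condition on intermediate
local iterates that the original proof uses, so that momentum and proximal
steps are covered. An example shows that such a condition cannot be
omitted.
\end{abstract}

\section{Introduction}\label{intro.sec}

Organizations often hold different facts about the same individuals and
are unable to pool them. In \emph{Vertical Federated Learning} (VFL), each
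such party trains the part of a model that reads its own features, and a
server trains the part that combines their outputs. To save communication,
the parties take several local steps between
exchanges~\cite{liu,cvfl}.

Castiglia, Wang, and Patterson~\cite{flex} introduced Flex-VFL, in which
the number of local steps, the learning rate, and the optimizer may depend
on both the party and the round. Their main theorem bounds a weighted
average of squared partial derivatives. Its difficulty comes from the
reuse of one mini-batch for a whole round: only the first local gradient
is guaranteed to be unbiased, and the drift of the others must be
controlled.

The proof in~\cite{flex} controls this drift in mean square. It derives a
recursion from Young's inequality with a tuned parameter, unrolls the
recursion, and estimates a double geometric sum under two different
weightings. The resulting terms are then absorbed into a descent
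inequality. Yet the final bound has the same form as the bound for
ordinary stochastic gradient descent (SGD). This suggests a question.
\textit{Can a round of Flex-VFL be analyzed with about the same effort as
one step of SGD?}

We show that it can, and that the reuse of the mini-batch is the reason.
Let $M$ be the largest gradient norm that a party encounters in a round.
The party moves a distance proportional to $M$, so by smoothness each of
its gradients is within $aM$ of the first one, $\gb^0$. Here $a$ is a
small number set by the learning rate. Hence $M\le\norm{\gb^0}+aM$. This
inequality holds for every mini-batch, and it replaces the entire drift
calculation.

This paper contributes the following.
\begin{enumerate}[leftmargin=*]
\item We prove \cite[Theorem~1]{flex} from first principles. The argument
consists of the observation above and one descent estimate.
\item We improve the constant in the learning rate constraint from $16$ to
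$5$, and the constant in the leading term from $4$ to $2$. The optimizer
weights need only be non-negative, rather than at least $1$.
\item We make the requirement on local optimizers explicit. Our condition
includes the update rule used in the proof in~\cite{flex}, as well as the
three optimizers listed there. We show that the bound is false if the
intermediate iterates are left unrestricted.
\end{enumerate}

Section~\ref{related.sec} reviews earlier analyses and the ideas we
borrow. Sections~\ref{problem.sec} and~\ref{alg.sec} set up the problem
and the algorithm. Section~\ref{analysis.sec} states the results, and
Section~\ref{conclusion.sec} concludes. The Appendix contains the proofs.

\section{Related Work}\label{related.sec}

Liu et al.~\cite{liu} and Castiglia et al.~\cite{cvfl} analyze VFL with
local steps when all parties take the same number of steps.
Flex-VFL~\cite{flex} removes this restriction. It describes local
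optimizers by weights on their gradients, a device that J.~Wang et
al.~\cite{fednova} introduced for horizontally partitioned data. We take
from~\cite{flex} the model, the form of the bound, and the plan, also
found in~\cite{cvfl}, of comparing each local gradient with the first one
of its round. More recently, Su Wang, Chiang, and Poor~\cite{scdn} study
weighted local updates for VFL in dynamic networks. They also estimate the
drift in mean square, and they assume bounded gradients. We know of no
earlier simplification of the proof in~\cite{flex}.

Our ingredients have precedents outside VFL. Bertsekas and
Tsitsiklis~\cite{bt} treat a cycle of incremental gradient steps as one
gradient step with a small error. Ji et al.~\cite{maml} compare gradients
along an inner descent path with the initial gradient in their analysis of
meta-learning. Andriushchenko and Flammarion~\cite{sam} use per-sample
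smoothness to compare two gradients computed on the same mini-batch. SGD
with relative errors is studied in~\cite{hu,biased}, and mini-batch reuse
for convex losses in~\cite{echo}.

Bounding a maximum by a fraction of itself is the familiar short-time
estimate for differential equations. A similar absorption is applied to
sums of squared drifts in the analysis of random reshuffling~\cite{rr}.
Our last step is the standard telescoping argument for non-convex
SGD~\cite{gl}. We claim none of these techniques as new. Our contribution
is to show that one bound on a maximum accounts for stale embeddings,
mini-batch reuse, and heterogeneous optimizers together. The proof invokes
no result from the works above.

\section{System Model and Problem Formulation}\label{problem.sec}

\begin{table}[t]
\caption{Notation for party $k$ in round $r$.}
\label{notation.table}
\centering
\renewcommand{\arraystretch}{1.25}
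\begin{tabular}{|l|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$\tau_k^r$, $\eta_k^r$ & Number of local iterations and learning rate.\\ \hline
$\tb_k^{r,t}$, $\gb_k^{r,t}$ & Parameters and gradient at local iteration $t$.\\ \hline
$w_k^{r,t}$ & Weight of $\gb_k^{r,t}$ in the update for the round.\\ \hline
$W_k^r$, $\bar w_k^r$ & Sum and maximum of the weights.\\ \hline
$M_k^r$ & Largest gradient norm in the round.\\ \hline
$a_k^r$ & Scaled learning rate $L\eta_k^r\tau_k^r\bar w_k^r$.\\ \hline
\end{tabular}
\end{table}

We work in the setting of~\cite{flex}. There are $K$ parties and $N$
samples. Party $k$ holds the features $\bm x_k^i$ of sample $i$ and maps
them to an \emph{embedding} $\bm h_k(\tb_k;\bm x_k^i)$. The server, which
we count as party $0$, combines the embeddings using parameters $\tb_0$.
The \emph{global model} is $\Tb=[\tb_0,\ldots,\tb_K]$. We write $l_i(\Tb)$
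for the loss on sample $i$, which depends on $\tb_1,\ldots,\tb_K$ through
the embeddings. The objective is
\begin{align*}
F(\Tb)\coloneqq\frac1N\sum_{i=1}^N l_i(\Tb),
\end{align*}
and $\Finf$ denotes a lower bound on $F$. Let $\nabla_k$ be the gradient
with respect to $\tb_k$. A random mini-batch $\B$ of $B$ sample IDs gives
the stochastic partial derivative
\begin{align*}
\gb_k(\Tb;\B)\coloneqq\frac1B\sum_{i\in\B}\nabla_k l_i(\Tb).
\end{align*}
All norms are Euclidean. The following assumptions, taken
from~\cite{flex}, hold for all $\Tb$, $\Tb'$, $i$, and $k$.

\begin{assumption}\label{smooth.assum}
\textbf{Smoothness}: For some $L>0$,
\[
\norm{\nabla l_i(\Tb)-\nabla l_i(\Tb')}\le L\norm{\Tb-\Tb'}.
\]
\end{assumption}

\begin{assumption}\label{bias.assum}
\textbf{Unbiased gradients}:
\[
\E_{\B}[\gb_k(\Tb;\B)]=\nabla_kF(\Tb).
\]
\end{assumption}

\begin{assumption}\label{var.assum}
\textbf{Bounded variance}: For some $\sigma_k<\infty$,
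\[
\E_{\B}\norm{\gb_k(\Tb;\B)-\nabla_kF(\Tb)}^2\le\sigma_k^2.
\]
\end{assumption}

By averaging over samples, Assumption~\ref{smooth.assum} makes $\nabla F$
and every map $\gb_k(\cdot\,;\B)$ $L$-Lipschitz. The corresponding
assumption in~\cite{flex} also names a Lipschitz constant $L_k$ for
$\nabla_k l_i$, which we do not need.

\section{Algorithm}\label{alg.sec}

Algorithm~\ref{flex.alg} recalls Flex-VFL, and
Table~\ref{notation.table} collects its notation. Round $r$ starts from
the model $\Tb^{r,0}$ and draws a mini-batch $\B^r$ independently of the
past. Party $k$ then takes $\tau_k^r\ge1$ local steps with learning rate
$\eta_k^r>0$. It keeps the mini-batch and its view of the other parties
fixed, so its gradient at local iteration $t$ is
\begin{align}
\gb_k^{r,t}\coloneqq
\gb_k\big([\tb_0^{r,0},\ldots,\tb_k^{r,t},\ldots,\tb_K^{r,0}];\B^r\big),
\label{grad.eq}
\end{align}
where only block $k$ depends on $t$.

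\begin{algorithm}[t]
\caption{Flex-VFL~\cite{flex}}
\label{flex.alg}
\begin{algorithmic}[1]
\For{$r=0,\ldots,R-1$}
  \State Draw a common mini-batch $\B^r$
  \State Share $\tb_0^{r,0}$ and the embeddings of $\B^r$ at $\Tb^{r,0}$
  \For{$k=0,\ldots,K$ in parallel}
    \For{$t=0,\ldots,\tau_k^r-1$}
      \State Form a direction $\bm D_k^{r,t}$ from
             $\gb_k^{r,0},\ldots,\gb_k^{r,t}$
      \State $\tb_k^{r,t+1}\gets\tb_k^{r,t}-\eta_k^r\bm D_k^{r,t}$
    \EndFor
    \State $\tb_k^{r+1,0}\gets\tb_k^{r,\tau_k^r}$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

As in~\cite{flex}, the total update of a local optimizer is a weighted sum
of its gradients:
\begin{align}
\tb_k^{r+1,0}-\tb_k^{r,0}
=-\eta_k^r\sum_{t=0}^{\tau_k^r-1}w_k^{r,t}\gb_k^{r,t}.
\label{total.eq}
\end{align}
We allow any weights $w_k^{r,t}\ge0$ that are not all zero in a given
round. The quantities $\Tb^{0,0}$, $\tau_k^r$, $\eta_k^r$, and $w_k^{r,t}$
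are deterministic; they stand outside the expectations both in our theorem
and in that of~\cite{flex}. With $t$ ranging over $0,\ldots,\tau_k^r-1$,
put
\begin{gather*}
W_k^r\coloneqq\sum_t w_k^{r,t},\qquad
\bar w_k^r\coloneqq\max_t w_k^{r,t},\\
M_k^r\coloneqq\max_t\norm{\gb_k^{r,t}}.
\end{gather*}

Equation~\eqref{total.eq} does not say where the gradients are evaluated.
For this, the proof of \cite[Lemma~1]{flex} uses the rule
\begin{align}
\tb_k^{r,t+1}=\tb_k^{r,t}-\eta_k^rw_k^{r,t}\gb_k^{r,t}.
\label{step.eq}
\end{align}
We require only the following consequence of~\eqref{step.eq}:
\begin{align}
\norm{\tb_k^{r,t}-\tb_k^{r,0}}\le\eta_k^r\tau_k^r\bar w_k^rM_k^r,
\qquad 0\le t<\tau_k^r.
\label{move.eq}
\end{align}

The optimizers considered in~\cite{flex} satisfy both~\eqref{total.eq}
and~\eqref{move.eq}. To see this, omit $k$ and $r$. Each has the form
$\tb^t=\tb^0-\eta\sum_{s<t}c_{t,s}\gb^s$ with $w^s=c_{\tau,s}$ and
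$0\le c_{t,s}\le\bar w$, so \eqref{move.eq} is the triangle inequality.
The coefficients are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Classical and weighted SGD:} Rule~\eqref{step.eq} has
$c_{t,s}=w^s$. Classical SGD is the case $w^s=1$.
\item \textbf{SGD with momentum:} If $\bm D^t=\rho\bm D^{t-1}+\gb^t$ with
$\bm D^{-1}=\bm 0$ and $\rho\ge0$, then
$c_{t,s}=\sum_{j=0}^{t-1-s}\rho^j\le w^s$.
\item \textbf{Proximal updates~\cite{fedprox}:} If
$\bm D^t=\gb^t+\mu(\tb^t-\tb^0)$ with $0\le\eta\mu\le1$, then
$c_{t,s}=(1-\eta\mu)^{t-1-s}\le1=\bar w$.
\end{itemize}
The last two do not in general obey~\eqref{step.eq}, and proximal weights
can be smaller than $1$.

\textit{Need for a condition on the iterates:}
Under~\eqref{total.eq} alone, the bound of \cite[Theorem~1]{flex} can
fail. Take $K=N=1$, scalar parameters, and
$F=l_1=\frac12(\theta_0^2+\theta_1^2)$. Then $L=L_k=1$, $\sigma_k=0$, and
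$\Finf=0$. Start from $(1,1)$, and let both blocks use $\tau=2$,
$\eta=1/32$, and
\[
\bm D^0=64\gb^0,\qquad \bm D^1=\gb^1-63\gb^0.
\]
Equation~\eqref{total.eq} holds with both weights equal to $1$, and $\eta$
meets the constraint of~\cite{flex}, recalled in~\eqref{old.eq} below. In
every round, each parameter moves from $1$ to $-1$ and back to $1$. The
bound would then read $1\le32/R$, which is false for $R>32$. The theorem
must therefore be read with a restriction such as~\eqref{step.eq}, and
\eqref{move.eq} is a weaker one.

\section{Analysis}\label{analysis.sec}

We measure the length of a local training period by
\[
a_k^r\coloneqq L\eta_k^r\tau_k^r\bar w_k^r.
\]
The following deterministic lemma is all that we need to know about the
local gradients.

\begin{lemma}\label{max.lemma}
Under Assumption~\ref{smooth.assum} and~\eqref{move.eq}, for every
mini-batch and every $0\le t<\tau_k^r$,
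\begin{align}
\norm{\gb_k^{r,t}-\gb_k^{r,0}}&\le a_k^rM_k^r,\label{drift.eq}\\
(1-a_k^r)M_k^r&\le\norm{\gb_k^{r,0}}.\label{max.eq}
\end{align}
\end{lemma}

Appendix~\ref{lemma.sec} gives the proof. By the lemma, a round moves
block $k$ by one SGD step with learning rate $\eta_k^rW_k^r$, up to a
relative error of order $a_k^r$. This leads to the main result.

\begin{theorem}\label{main.thm}
Let Assumptions~\ref{smooth.assum}--\ref{var.assum} hold, and let the
local optimizers satisfy~\eqref{total.eq} and~\eqref{move.eq}. Suppose
that, for all $k$ and $r$,
\begin{align}
\eta_k^r\le\frac{1}{5L\tau_k^r\bar w_k^r}.\label{constraint.eq}
\end{align}
Then, with $S=\sum_{r=0}^{R-1}\sum_{k=0}^K\eta_k^rW_k^r$,
Algorithm~\ref{flex.alg} satisfies
\begin{align}
&\frac1S\sum_{r=0}^{R-1}\sum_{k=0}^K\eta_k^rW_k^r\,
 \E\norm{\nabla_kF(\Tb^{r,0})}^2\nonumber\\
&\qquad\le\frac2S\big(F(\Tb^{0,0})-\Finf\big)\nonumber\\
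&\qquad\quad+\frac{4L}{S}\sum_{r=0}^{R-1}\sum_{k=0}^K
 (\eta_k^r)^2W_k^r\bar w_k^r\tau_k^r\sigma_k^2.\label{main.eq}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{proof.sec}. Theorem~1 of~\cite{flex}
is~\eqref{main.eq} with $4/S$ in place of $2/S$, for weights
$w_k^{r,t}\ge1$ and learning rates
\begin{align}
\eta_k^r\le\frac{1}{16\max\{L,L_k\}\,\tau_k^r\bar w_k^r}.\label{old.eq}
\end{align}
It follows from Theorem~\ref{main.thm}, because \eqref{old.eq}
implies~\eqref{constraint.eq} and $F(\Tb^{0,0})\ge\Finf$.

\textbf{Effect of heterogeneous speeds:}
The quadratic upper bound on $F$ at $\Tb^{r,0}$ is a sum over blocks, and
each party works against a frozen copy of the other blocks. The proof
therefore treats one party at a time. The speed of that party enters only
through $a_k^r$ and $W_k^r$, and never has to be compared with that of
another party or another round.

\textbf{Effect of heterogeneous optimizers:}
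The bound~\eqref{drift.eq} is uniform in $t$. Summing it against the
weights gives exactly the factor $W_k^r$ that multiplies the descent term,
however uneven the weights are. In contrast, the summed estimates of
\cite[Lemma~1]{flex} carry $\tau_k^r\bar w_k^r$ in this position, which
can be much larger than $W_k^r$.

In fact, our proof uses the number $\tau_k^r\bar w_k^r$ only
in~\eqref{move.eq} and as an upper bound on $W_k^r$. It may be replaced
throughout by any deterministic number with these two properties. For
proximal updates with $\mu>0$, the number $1/(\eta_k^r\mu)$ qualifies,
since it bounds $\sum_{s<t}c_{t,s}$ for all $t$. The
constraint~\eqref{constraint.eq} then becomes $\mu\ge5L$, regardless of
the number of local iterations.

We close with the two usual choices of learning rate.

\begin{corollary}\label{fixed.cor}
Under Assumptions~\ref{smooth.assum}--\ref{var.assum}, let every party run
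classical SGD with $\eta_k^r=\gamma/\tau_k^r$, where
$0<\gamma\le1/(5L)$. Then
\begin{align*}
&\frac1R\sum_{r=0}^{R-1}\E\norm{\nabla F(\Tb^{r,0})}^2\\
&\qquad\le\frac{2\big(F(\Tb^{0,0})-\Finf\big)}{\gamma R}
 +4L\gamma\sum_{k=0}^K\sigma_k^2.
\end{align*}
\end{corollary}

Here $\eta_k^rW_k^r=\gamma$ and $S=\gamma R(K+1)$, so this
is~\eqref{main.eq} multiplied by $K+1$. The choice
$\gamma=1/(5L\sqrt R)$ gives the rate $O(1/\sqrt R)$.

\begin{corollary}\label{decay.cor}
In the setting of Theorem~\ref{main.thm}, suppose that $S\to\infty$ as
$R\to\infty$ and that $\sum_{r=0}^\infty(a_k^r)^2<\infty$ for every $k$.
Then the left side of~\eqref{main.eq} tends to zero.
\end{corollary}

Indeed, each summand on the right of~\eqref{main.eq} is at most
$(a_k^r\sigma_k/L)^2$, so the double sum stays bounded.

\section{Conclusion}\label{conclusion.sec}

We proved the convergence theorem for Flex-VFL with better constants and
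without a recursion over local iterations. Mini-batch reuse biases the
local gradients, but it also makes them values of one Lipschitz map, and
so they can be bounded before any averaging. The argument depends on this
feature and on per-sample smoothness. It does not apply as written to
methods that draw a new mini-batch at each local step.

\appendix
This appendix proves Lemma~\ref{max.lemma} and then
Theorem~\ref{main.thm}.

\subsection{Additional Notation}

For party $k$ in round $r$, let
\[
\ub_k^r\coloneqq\nabla_kF(\Tb^{r,0}),\qquad
\db_k^r\coloneqq\tb_k^{r+1,0}-\tb_k^{r,0}.
\]
We write $\E^r$ for the expectation over $\B^r$ given the earlier
mini-batches, which determine $\ub_k^r$. When $k$ and $r$ are fixed, we
omit them from the other symbols. There are finitely many possible
mini-batches, so all expectations are finite.

\subsection{Proof of Lemma~\ref{max.lemma}}\label{lemma.sec}

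By~\eqref{grad.eq}, $\gb^t$ and $\gb^0$ are values of the same
$L$-Lipschitz map at points that differ only in block $k$.
Thus~\eqref{move.eq} gives
\[
\norm{\gb^t-\gb^0}\le L\norm{\tb^t-\tb^0}\le aM.
\]
Choosing $t$ with $\norm{\gb^t}=M$ yields $M\le\norm{\gb^0}+aM$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{main.thm}}\label{proof.sec}

Since $\nabla F$ is $L$-Lipschitz,
\begin{align}
F(\Tb^{r+1,0})-F(\Tb^{r,0})
\le\sum_{k=0}^K\Big(\ip{\ub_k^r}{\db_k^r}+\tfrac L2\norm{\db_k^r}^2\Big).
\label{descent.eq}
\end{align}
Fix $k$ and $r$. By~\eqref{constraint.eq} we have $a\le1/5$,
so~\eqref{max.eq} gives $M^2\le2\norm{\gb^0}^2$. Recall that
$\db=-\eta\sum_tw^t\gb^t$ with $w^t\ge0$. Using~\eqref{drift.eq} in the
first line and $L\eta W\le a$ in the second,
\begin{align*}
\ip{\ub}{\db}&\le\eta W\big(-\ip{\ub}{\gb^0}+a\norm{\ub}M\big),\\
\tfrac L2\norm{\db}^2&\le\tfrac L2(\eta WM)^2\le\eta W\cdot\tfrac a2M^2.
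\end{align*}
Add these, and apply $\norm{\ub}M\le\frac12(\norm{\ub}^2+M^2)$ and
$M^2\le2\norm{\gb^0}^2$:
\begin{align*}
&\ip{\ub}{\db}+\tfrac L2\norm{\db}^2\\
&\qquad\le\eta W\big(-\ip{\ub}{\gb^0}+\tfrac a2\norm{\ub}^2
  +2a\norm{\gb^0}^2\big).
\end{align*}
The only stochastic gradient left is $\gb^0=\gb_k(\Tb^{r,0};\B^r)$.
Assumptions~\ref{bias.assum} and~\ref{var.assum} give $\E^r[\gb^0]=\ub$
and $\E^r\norm{\gb^0}^2\le\norm{\ub}^2+\sigma^2$. Hence
\begin{align*}
&\E^r\big[\ip{\ub}{\db}+\tfrac L2\norm{\db}^2\big]\\
&\qquad\le\eta W\big(-(1-\tfrac52a)\norm{\ub}^2+2a\sigma^2\big)\\
&\qquad\le\eta W\big(-\tfrac12\norm{\ub}^2+2a\sigma^2\big).
\end{align*}
Now take the total expectation of~\eqref{descent.eq} and sum over $r$. The
left side telescopes, and $F\ge\Finf$, so
\begin{align*}
&\Finf-F(\Tb^{0,0})\\
&\qquad\le\sum_{r=0}^{R-1}\sum_{k=0}^K\eta_k^rW_k^r
 \big(-\tfrac12\E\norm{\ub_k^r}^2+2a_k^r\sigma_k^2\big).
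\end{align*}
Multiplying by $2/S$, substituting $a_k^r=L\eta_k^r\tau_k^r\bar w_k^r$,
and rearranging gives~\eqref{main.eq}.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{flex}
T.~Castiglia, S.~Wang, and S.~Patterson, ``Flexible vertical federated
learning with heterogeneous parties,'' arXiv:2208.12672, 2022.

\bibitem{liu}
Y.~Liu \emph{et al.}, ``A communication efficient collaborative learning
framework for distributed features,'' arXiv:1912.11187, 2019.

\bibitem{cvfl}
T.~Castiglia, A.~Das, S.~Wang, and S.~Patterson, ``Compressed-VFL:
Communication-efficient learning with vertically partitioned data,'' in
\emph{Proc. ICML}, 2022.

\bibitem{fednova}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor, ``A novel framework
for the analysis and design of heterogeneous federated learning,''
\emph{IEEE Trans. Signal Process.}, vol.~69, 2021.

\bibitem{scdn}
S.~Wang, M.~Chiang, and H.~V. Poor, ``Optimizing server placement for
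vertical federated learning in dynamic edge/fog networks,''
arXiv:2605.09813, 2026.

\bibitem{bt}
D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient
methods with errors,'' \emph{SIAM J. Optim.}, vol.~10, no.~3,
pp.~627--642, 2000.

\bibitem{maml}
K.~Ji, J.~Yang, and Y.~Liang, ``Theoretical convergence of multi-step
model-agnostic meta-learning,'' arXiv:2002.07836, 2020.

\bibitem{sam}
M.~Andriushchenko and N.~Flammarion, ``Towards understanding
sharpness-aware minimization,'' in \emph{Proc. ICML}, 2022.

\bibitem{hu}
B.~Hu, P.~Seiler, and L.~Lessard, ``Analysis of approximate stochastic
gradient using quadratic constraints and sequential semidefinite
programs,'' arXiv:1711.00987v1, 2017.

\bibitem{biased}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased
gradients,'' arXiv:2008.00051, 2020.

\bibitem{echo}
N.~Agarwal, R.~Anil, T.~Koren, K.~Talwar, and C.~Zhang, ``Stochastic
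optimization with laggard data pipelines,'' arXiv:2010.13639, 2020.

\bibitem{rr}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik, ``Random reshuffling: Simple
analysis with vast improvements,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{gl}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for
nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, no.~4,
pp.~2341--2368, 2013.

\bibitem{fedprox}
T.~Li, A.~K. Sahu, M.~Zaheer, M.~Sanjabi, A.~Talwalkar, and V.~Smith,
``Federated optimization in heterogeneous networks,'' in
\emph{Proc. MLSys}, 2020.

\end{thebibliography}

\end{document}
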